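# Lossy Compression of Sampled Cyclostationary Gaussian Processes with a Signal-Dependent Bounded Delay: The Exact Second-Order Gain under Fernique's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Dabora and Poor characterized the rate-distortion function (RDF) of an asynchronously sampled, finite-memory, cyclostationary Gaussian process when a bounded delay lets every block start at the best sampling phase. Their phase is fixed in advance. We determine how much more a bounded delay can give when the encoder picks the phase after seeing the waveform, with the mean squared error measured on the samples it takes.

Suppose that the mean-square modulus of continuity of the source satisfies Fernique's condition, as every Hölder modulus does. Then the least rate at blocklength $l$ is the $l$-th order RDF at the best fixed phase minus $\kappa/\sqrt l+o(1/\sqrt l)$, where $\kappa$ is the expected maximum of an explicit stationary Gaussian process. In particular, the RDF itself cannot be lowered. The constant $\kappa$ is positive under the diagonal dominance hypothesis of Tan, Dabora and Poor. Under an excess-distortion criterion, a quantile of the same maximum replaces the Gaussian dispersion term.

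The condition on the modulus is sharp. For every concave modulus that violates it, we construct a source meeting all their hypotheses for which one codeword achieves every positive distortion, provided the decoder need not learn the phase.

## 1 Introduction

Communications waveforms are often modeled as continuous-time wide-sense cyclostationary (WSCS) Gaussian processes. A relay or recorder samples them with its own clock, so the sampling interval is in general incommensurate with the period of the autocorrelation function (AF). This is called *asynchronous sampling*. A device that may wait for a bounded time before each block can choose the initial sampling phase of that block. Tan, Dabora and Poor [1] proposed using this freedom to lower the compression rate, and they chose the phase that minimizes the RDF of the block.

That choice depends only on the AF. A device that buffers its input can also compare the blocks obtained at different phases and keep the one that is cheapest to describe. This is the most general use of a bounded delay before a block, and in this work we ask how far it improves on [1]. The main difficulty lies in the lower bound, because the encoder chooses among a continuum of dependent blocks, jointly with the codeword.

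The RDF of discrete-time WSCS Gaussian processes was obtained in [2]. Asynchronous sampling was treated in [3] for memoryless samples and in [4] for samples with memory and no delay. For bounded delay, [1, Thm. 2] expresses the RDF as a limit superior of RDFs for synchronous sampling, assuming diagonal dominance and low distortion. These results concern the first-order rate. Second-order rates were found in [5], [6] for memoryless sources, in [7] for the Gauss–Markov source, and recently in [8] for Gaussian sources with memory. In all of these works the sampling instants do not depend on the signal. Signal-dependent samplers appear in [9], where components of a memoryless vector source are selected, and in [10], where a Markov process is tracked causally. To our knowledge, the gain from a signal-dependent phase has not been determined before, even for stationary sources.

***Main Contributions:*** For the source model of [1] under Fernique's condition, we prove matching lower and upper bounds on the rate up to $o(1/\sqrt l)$ (Thm. 1). They hold for every irrational sampling ratio, every fixed delay budget and every positive distortion below the source power, and they do not need diagonal dominance. At this order a delay of one sampling interval is as good as any longer fixed delay.

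Under diagonal dominance the gain is strictly positive. At the low distortions of [1] it takes the rate strictly below the RDF at all large blocklengths, and coding many blocks jointly adds nothing at this order (Thm. 2).

Finally, for any concave modulus that violates Fernique's condition, the rate can drop to zero if the phase need not be conveyed (Thm. 3).

***Organization:*** Sec. 2 gives the model and the tools, Sec. 3 states the results, Sec. 4 evaluates the gain in closed form for a family of sources, and Sec. 5 concludes. The proofs are in the appendices.

## 2 Preliminaries, Model and Problem Statement

### 2.1 Notations

Vectors are boldface and matrices are sans serif. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the trace norm $\|\cdot\|_1$. Scalar functions act on symmetric matrices through their eigenvalues. We put $x^+=\max\{x,0\}$ and $\ln^+x=\ln\max\{x,1\}$. Rates are in nats.

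The letter $C$ denotes constants that may depend on the source, the distortion level and the delay budget, but not on the blocklength, the phases or the code. The symbols $O_P$ and $o_P$ denote orders in probability.

### 2.2 Sampled Wide-Sense Cyclostationary Processes

We use the model of [1] and take the sampling interval as the unit of time. The source $X(t)$ is zero-mean Gaussian. Its AF $c(t,\lambda)=\mathbb E\{X(t)X(t+\lambda)\}$ is uniformly continuous, is bounded in magnitude by $\gamma$, and vanishes for $|\lambda|>\lambda_c$. It has period $T_c=p+\epsilon$ in $t$, where $p$ is a positive integer and $\epsilon\in(0,1)$ is irrational. The source power is $P=T_c^{-1}\int_0^{T_c}c(t,0)\,dt$.

For blocklength $l$ and phases $\phi,\psi\in\mathbb R$, let
$$\mathbf X_\phi=\big(X(\phi+i)\big)_{i=0}^{l-1},\qquad \mathsf C_{\phi,\psi}=\mathbb E\{\mathbf X_\phi\mathbf X_\psi^T\},\qquad \mathsf C_\phi=\mathsf C_{\phi,\phi}.$$
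These matrices have norm at most $\Lambda=(2\lambda_c+1)\gamma$.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The source *has modulus* $\omega$ if $\mathbb E\{(X(t+h)-X(t))^2\}\le\omega(|h|)$ for all $t,h$. The modulus satisfies *Fernique's condition* [11] if
$$\int_0^{1/2}\frac{\sqrt{\omega(h)}}{h\sqrt{\ln(1/h)}}\,dh<\infty. \tag{1}$$

Every source in the model has some modulus. Condition (1) holds for Hölder moduli. If $\omega(h)=(\ln(1/h))^{-a}$ near $0$, it holds exactly when $a>1$. Put
$$h_n=2^{-2^n},\qquad \Omega_n=\sum_{k\ge n}\sqrt{2^k\omega(h_k)}.$$
Splitting the integral at the points $h_n$ shows that (1) is equivalent to $\Omega_0<\infty$.

The diagonal dominance hypothesis of [1], with $\tau_c=\lceil(p+1)\lambda_c/T_c\rceil$, is
$$c(t,0)-2\tau_c\sup_{|\lambda|>T_c/(p+1)}|c(t,\lambda)|\ge\gamma_c>0\quad\text{for all }t. \tag{2}$$
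By Gershgorin's theorem it implies
$$\mathsf C_\phi\succeq\gamma_c\mathsf I\quad\text{for all }l\text{ and }\phi. \tag{3}$$
We assume (1), (2) or (3) only where we say so.

### 2.3 Rate-Distortion Theory for a Fixed Phase

Fix $D\in(0,P)$. For $\vartheta>0$ and $\xi\ge0$ define
$$a_\vartheta(\xi)=\frac1{\max\{\xi,\vartheta\}},\qquad g_\vartheta(\xi)=\xi a_\vartheta(\xi),\qquad f_\vartheta(\xi)=\tfrac12\ln^+\frac\xi\vartheta+\tfrac12g_\vartheta(\xi).$$
Then $f_\vartheta$ is concave, $f_\vartheta(0)=0$ and $f_\vartheta'=a_\vartheta/2$. Let $S_\phi(\vartheta)=\operatorname{tr}f_\vartheta(\mathsf C_\phi)$.

For large $l$ we have $\operatorname{tr}\mathsf C_\phi>lD$ for all $\phi$, by Lemma 1(i) below. The water level $\theta_\phi\ge D$ is then defined by $\operatorname{tr}\min\{\mathsf C_\phi,\theta_\phi\}=lD$. Reverse water-filling gives the RDF $R_l^\phi(D)$ of $\mathbf X_\phi$, per sample:
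$$lR_l^\phi(D)=\tfrac12\operatorname{tr}\ln^+\frac{\mathsf C_\phi}{\theta_\phi}=\max_{\vartheta>0}\Big\{S_\phi(\vartheta)-\frac{lD}{2\vartheta}\Big\}. \tag{4}$$
The expression in braces is concave in $1/(2\vartheta)$, with derivative $\operatorname{tr}\min\{\mathsf C_\phi,\vartheta\}-lD$. Hence it is maximized at $\theta_\phi$.

The joint optimization over the phase and the test channel in [1, App. B] has the value
$$R_l(D)=\min_\phi R_l^\phi(D).$$

### 2.4 Problem Formulation

Fix a delay budget $\Delta>0$. The encoder sees the waveform, chooses $\phi\in[0,\Delta]$, and describes $\mathbf X_\phi$ by a word of a finite codebook $\mathcal B\subset\mathbb R^l$. The smallest squared error it can reach is
$$\Psi(\mathcal B)=\inf_{\phi\in[0,\Delta]\cap\mathbb Q}\ \min_{\mathbf y\in\mathcal B}\|\mathbf X_\phi-\mathbf y\|^2 .$$
Under (1) we take the continuous version of $X$, and the infimum is then a minimum over all of $[0,\Delta]$.

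**Definition 2.** $R^\Delta(l,D)$ is the least value of $\frac1l\ln|\mathcal B|$ subject to $\mathbb E\{\Psi(\mathcal B)\}\le lD$. For $\delta\in(0,1)$, $R^\Delta(l,D,\delta)$ is the least value subject to $\Pr\{\Psi(\mathcal B)>lD\}\le\delta$.

The definition does not require the decoder to learn the phase, which makes a lower bound stronger.

The scheme of [1] handles $k$ blocks separated by guard intervals. To cover it, fix times $t_1,\dots,t_k\in T_c\mathbb Z$ with $t_{\nu+1}-t_\nu\ge l+\Delta+\lambda_c$. The encoder chooses $\phi_1,\dots,\phi_k\in[0,\Delta]$ and describes the $k$ blocks $\mathbf X_{t_\nu+\phi_\nu}$ by one word in $\mathbb R^{kl}$. We write $R_k^\Delta(l,D)$ for the least rate per sample at expected total squared error at most $klD$.

### 2.5 Relevant Inequalities

Let $\mathbf W$ be a standard Gaussian vector. We use the following standard facts.

**(I1)** [12] If $F$ is $\rho$-Lipschitz, then $\ln\mathbb E\,e^{t(F(\mathbf W)-\mathbb EF(\mathbf W))}\le t^2\rho^2/2$. By the Gaussian Poincaré inequality, also $\operatorname{Var}\{F(\mathbf W)^2\}\le4\rho^2\,\mathbb E\{F(\mathbf W)^2\}$.

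**(I2)** [11], [13] Assume (1), and let $L$ be a centered Gaussian process with $\mathbb E\{(L_\phi-L_{\phi'})^2\}\le\rho^2\omega(|\phi-\phi'|)$. On a compact interval, $L$ has a continuous version whose supremum norm is square integrable. If $L$ is indexed by a finite subset of $[\psi,\psi+h_n]$ containing $\psi$, and $L_\psi=0$, then Dudley's bound gives $\mathbb E\max L\le C\rho\Omega_n$. Together with (I1), for $t>0$,
$$\ln\mathbb E\,e^{t\max L}\le Ct\rho\,\Omega_n+\tfrac12t^2\rho^2\omega(h_n).$$

**(I3)** If $\mathsf B$ is symmetric and $|t|\|\mathsf B\|\le\frac14$, then $\ln\mathbb E\,e^{t(\mathbf W^T\mathsf B\mathbf W-\operatorname{tr}\mathsf B)}\le2t^2\|\mathsf B\|_F^2$.

**(I4)** [14], [15] Let $\mathsf A,\mathsf B$ be symmetric. If $f$ is $\rho$-Lipschitz, then
$$\|f(\mathsf A)-f(\mathsf B)\|_F\le\rho\|\mathsf A-\mathsf B\|_F,\qquad|\operatorname{tr}f(\mathsf A)-\operatorname{tr}f(\mathsf B)|\le\rho\|\mathsf A-\mathsf B\|_1.$$
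If $f$ is concave and $C^1$, then $\operatorname{tr}f(\mathsf A)-\operatorname{tr}f(\mathsf B)\le\operatorname{tr}\{f'(\mathsf B)(\mathsf A-\mathsf B)\}$ (Klein's inequality).

## 3 Results

We first introduce the limiting objects. Part (i) of the next lemma is the usual construction of the density of states of an almost periodic operator [16].

**Lemma 1.**

(i) There is a probability measure $\mu$ on $[0,\Lambda]$, with mean $P$, such that $\frac1l\operatorname{tr}F(\mathsf C_\phi)\to\int F\,d\mu$ uniformly in $\phi$, for every continuous $F$.

(ii) Let $\theta$ solve $\int\min\{\xi,\theta\}\,d\mu=D$. Uniformly in $\phi$, we have $\theta_\phi\to\theta$ and
$$R_l^\phi(D)\to R_\epsilon(D):=\tfrac12\int\ln^+(\xi/\theta)\,d\mu(\xi).$$

(iii) For each $h$, the limit
$$K(h)=\lim_{l\to\infty}\frac1{2l}\operatorname{tr}\big\{a_\theta(\mathsf C_\phi)\,\mathsf C_{\phi,\phi+h}\,a_\theta(\mathsf C_{\phi+h})\,\mathsf C_{\phi+h,\phi}\big\} \tag{5}$$
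exists uniformly in $\phi$ and does not depend on $\phi$. It is the covariance function of a centered stationary Gaussian process $G$ of period $1$.

(iv) Under (1), $G$ has continuous paths, and $\Gamma_\Delta=\max_{0\le\phi\le\Delta}G(\phi)$ has a continuous, strictly increasing distribution function.

*Proof.* See Appendix A. ∎

Define $\kappa_\Delta=\mathbb E\{\Gamma_\Delta\}$, and define $z_\Delta(\delta)$ by $\Pr\{\Gamma_\Delta\le z_\Delta(\delta)\}=\delta$.

**Theorem 1.** Let the source have a modulus satisfying (1). For every $\Delta>0$, $D\in(0,P)$ and $\delta\in(0,1)$, as $l\to\infty$,
$$R^\Delta(l,D)=R_l(D)-\frac{\kappa_\Delta}{\sqrt l}+o\Big(\frac1{\sqrt l}\Big), \tag{6}$$
$$R^\Delta(l,D,\delta)=R_l(D)-\frac{z_\Delta(\delta)}{\sqrt l}+o\Big(\frac1{\sqrt l}\Big). \tag{7}$$
Both expansions are attained by codes whose message also identifies the phase. If the phase must instead be fixed in advance, the least rate under the average distortion constraint is $R_l(D)+o(1/\sqrt l)$.

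*Proof.* See Appendix B. ∎

Thus $R_\epsilon(D)$ is the RDF for phases fixed in advance, which is the quantity studied in [1]. By (6), under (1) no rule for choosing the phase lowers it. Since $G$ has period $1$, the constants in (6) and (7) are the same for all $\Delta\ge1$.

The next theorem specializes to the regime of [1].

**Theorem 2.** Assume (1) and (3), and let $\Delta>0$ and $D\in(0,P)$.

(i) $\kappa_\Delta>0$.

(ii) For $D\le\gamma_c$, the constant $\kappa_\Delta$ does not depend on $D$, and
$$R^\Delta(l,D)\le R_\epsilon(D)-\kappa_\Delta/\sqrt l+o(1/\sqrt l).$$

(iii) For $D\le\gamma_c$, expansion (6) also holds for $R_k^\Delta(l,D)$, uniformly in $k\ge1$.

*Proof.* See Appendix C. ∎

For typical sampling ratios, an argument of Denjoy–Koksma type [17] allows $R_l(D)$ to be replaced by its limit.

**Corollary 1.** Assume (1), and let $c(t,\lambda)$ be Lipschitz in $t$, uniformly in $\lambda$. For $\epsilon$ outside a null set that does not depend on the source, (6) and (7) hold with $R_\epsilon(D)$ in place of $R_l(D)$.

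*Proof.* See Appendix C. ∎

Lastly, condition (1) cannot be weakened. It is also the classical threshold for continuity of Gaussian sample paths [11], [18], and our construction uses widely separated scales, as the examples in that theory do. Here the phase has to steer all $l$ samples to a prescribed point at once.

**Theorem 3.** Let $\omega$ be a modulus that violates (1). For every $p$ and $\epsilon$ there is a source in the model of Sec. 2.2, with modulus $\omega$, with correlated samples, and satisfying (2), such that
$$\Psi(\{\mathbf 0\})=0\quad\text{almost surely, for all }l\ge1\text{ and }\Delta>0.$$
Hence $R^\Delta(l,D)=R^\Delta(l,D,\delta)=0$, although $R_\epsilon(D)>0$, for all $D\in(0,P)$ and $\delta\in(0,1)$.

*Proof.* See Appendix D. ∎

## 4 An Explicit Evaluation and Discussion

Let $B$ be a two-sided Brownian motion. Then $N(t)=B(t)-B(t-1)$ is white noise integrated over one sampling interval. For $|b|<1$ and a positive, Lipschitz, $T_c$-periodic function $s$, consider
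$$X(t)=s(t)\big(N(t)+bN(t-1)\big). \tag{8}$$
This source has $\lambda_c=2$, a Lipschitz AF, and modulus $C\min\{h,1\}$. It satisfies (3) with $\gamma_c=(1-|b|)^2\min s^2$.

Let $D\le\gamma_c$. Then $a_\theta(\mathsf C_\phi)=\mathsf C_\phi^{-1}$. The trace in (5) is therefore $\operatorname{tr}\{\Pi_\phi\Pi_{\phi+h}\}$, where $\Pi_\phi$ is the orthogonal projection onto the span of the entries of $\mathbf X_\phi$. This span has codimension one in the span of the orthonormal variables $N(\phi+i)$, $-1\le i<l$. Hence, for $0\le h\le1$,
$$K(h)=\tfrac12\sum_{i\in\mathbb Z}\big(\mathbb E\{N(0)N(h+i)\}\big)^2=\tfrac12-h(1-h).$$

If $\beta$ is a standard Brownian bridge, then $\beta-\int_0^1\beta$ is stationary with covariance $\frac1{12}-\frac12h(1-h)$ [19]. So $G$ has the law of $\sqrt2\,(\beta-\int_0^1\beta)+\zeta/\sqrt3$, where $\zeta$ is an independent standard Gaussian. Since $\Pr\{\max\beta>x\}=e^{-2x^2}$, for $\Delta\ge1$ we get
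$$\kappa_\Delta=\sqrt2\int_0^\infty e^{-2x^2}dx=\frac{\sqrt\pi}2\ \text{nats}\approx1.28\ \text{bits},$$
whatever $s$, $b$, $p$ and $\epsilon$ are.

By Vervaat's theorem [20], $\Gamma_\Delta$ then has the law of $\zeta/\sqrt3+\sqrt2\,\mathcal A$, where $\mathcal A$ is the area under an independent standard Brownian excursion. The second-order term in (7) is therefore a quantile of a non-Gaussian law. For $b=0$, the statistic that distinguishes the phases is the sum of squared Brownian increments on a shifted grid, which is familiar from volatility estimation [21].

For a general source, $K(0)=\frac12\int\min\{1,\xi^2/\theta^2\}\,d\mu$ is the limit of the dispersion in [8, Cor. 2]. Setting $\Delta=0$ formally in (7) gives the Gaussian term found there.

Asynchronous sampling is what makes the full maximum of $G$ available. The cost $lR_l^\phi(D)$ has period $T_c$, and it changes by $O(1)$ when $\phi$ moves by one sampling interval. Since $T_c$ is irrational, the phases that are nearly optimal in the sense of [1] become dense as $l$ grows. The encoder can search among them and lose only $o(\sqrt l)$ nats in mean cost.

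For source (8) at low distortion, with $\Delta\ge1$ and almost every $\epsilon$, this search saves $(1.28+o(1))\sqrt l$ bits per block relative to the RDF, with the constant rounded. By Appendix C, the choice among fixed phases changes the RDF of the block by only $O(\ln^3l)$ bits.

## 5 Conclusion

Under Fernique's condition, letting the bounded delay of [1] depend on the signal lowers the rate by $\kappa_\Delta/\sqrt l+o(1/\sqrt l)$, and no scheme does better. For every concave modulus that violates the condition, some source satisfying the hypotheses of [1] can be compressed at rate zero when the phase need not be conveyed. We have not quantified the remainder or treated delays that grow with $l$, and the statement on joint coding of several blocks is proved only under (3) with $D\le\gamma_c$.

## Appendix A: Proof of Lemma 1

**Limits of traces.** Fix $h$, and consider a finite product of the banded matrices $\mathsf C_\phi$, $\mathsf C_{\phi+h}$, $\mathsf C_{\phi,\phi+h}$ and $\mathsf C_{\phi+h,\phi}$. For all but $O(1)$ indices $i$, its $i$-th diagonal entry is $H(\phi+i)$, where $H$ is continuous, $T_c$-periodic and independent of $l$. Since $T_c$ is irrational, Weyl's theorem shows that the normalized trace tends to the mean of $H$, uniformly in $\phi$. Uniform polynomial approximation on $[0,\Lambda]$ now gives (i) and the existence of the limit (5).

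As $D<P$, there is $\theta_1>\theta$ with $\mu((\theta_1,\Lambda])>0$. The map $\vartheta\mapsto\int\min\{\xi,\vartheta\}\,d\mu$ is strictly increasing on $(0,\theta_1]$, so (ii) follows from (i). Moreover, there is $c_0>0$ such that, for large $l$ and all $\phi$,
$$D\le\theta_\phi\le\tfrac12(\theta+\theta_1),\qquad\text{and at least }c_0l\text{ eigenvalues of }\mathsf C_\phi\text{ exceed }\theta_1. \tag{A.1}$$

**Dependence on the phase.** For any finite set of phases we can write $\mathbf X_\phi=\mathsf V_\phi\mathbf W$ with one finite-dimensional standard Gaussian vector $\mathbf W$. The matrix $\mathsf T_\phi=\mathsf V_\phi^T\mathsf V_\phi$ has the same nonzero eigenvalues as $\mathsf C_\phi$. From now on we omit the argument $D$ of the RDFs.

**Lemma A.1.** For large $l$ and all $\phi,\psi$, with $\omega=\omega(|\phi-\psi|)$,
$$\|\mathsf V_\phi-\mathsf V_\psi\|^2\le C\omega, \tag{A.2}$$
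$$\|g_{\theta_\phi}(\mathsf T_\phi)-g_{\theta_\psi}(\mathsf T_\psi)\|_F^2\le Cl\omega, \tag{A.3}$$
$$lR_l^\phi\le S_\phi(\theta_\psi)-\frac{lD}{2\theta_\psi}+Cl\omega, \tag{A.4}$$
$$|lR_l^{\phi+1}-lR_l^\phi|\le C. \tag{A.5}$$

*Proof.* The covariance matrix of $\mathbf X_\phi-\mathbf X_\psi$ has at most $3(2\lambda_c+1)$ nonzero entries per row, each of magnitude at most $\omega$. This gives (A.2). Consequently $\|\mathsf C_\phi-\mathsf C_\psi\|\le C\sqrt\omega$ and $\|\mathsf T_\phi-\mathsf T_\psi\|_F\le C\sqrt{l\omega}$.

By (I4) and the definition of $\theta_\psi$,
$$\big|\operatorname{tr}\min\{\mathsf C_\phi,\theta_\psi\}-lD\big|\le Cl\sqrt\omega. \tag{A.6}$$
By (A.1), the map $\vartheta\mapsto\operatorname{tr}\min\{\mathsf C_\phi,\vartheta\}$ has slope at least $c_0l$ on $(0,\theta_1]$. Hence $|\theta_\phi-\theta_\psi|\le C\sqrt\omega$.

For $\vartheta\ge D$, the function $g_\vartheta(\xi)$ is $D^{-1}$-Lipschitz in each variable and vanishes at $\xi=0$. With (I4), this gives (A.3).

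Next, bound the concave function in (4) by its tangent at $1/(2\theta_\psi)$. The slope is $O(l\sqrt\omega)$ by (A.6), and the maximizer is at distance $O(\sqrt\omega)$. This gives (A.4).

Finally, $\mathbf X_{\phi+1}$ and $\mathbf X_\phi$ share $l-1$ entries, so $\|\mathsf T_{\phi+1}-\mathsf T_\phi\|_1\le2\gamma$. Now (A.5) follows from (I4) and (4), with the maximum restricted to $\vartheta\ge D$. ∎

**The limit process.** Define
$$G_l(\phi)=\frac{\mathbf X_\phi^Ta_{\theta_\phi}(\mathsf C_\phi)\mathbf X_\phi-\operatorname{tr}g_{\theta_\phi}(\mathsf C_\phi)}{2\sqrt l}=\frac{\mathbf W^Tg_{\theta_\phi}(\mathsf T_\phi)\mathbf W-\operatorname{tr}g_{\theta_\phi}(\mathsf T_\phi)}{2\sqrt l}.$$
The covariance of $G_l(\phi)$ and $G_l(\psi)$ is $\frac1{2l}\operatorname{tr}\{g_{\theta_\phi}(\mathsf T_\phi)g_{\theta_\psi}(\mathsf T_\psi)\}\ge0$. By (ii) and (5), it tends to $K(\psi-\phi)$. So $K$ is a nonnegative covariance function.

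A fixed linear combination of values of $G_l$ is $l^{-1/2}$ times a centered quadratic form of bounded operator norm and rank $O(l)$. Its cumulants of order three and higher therefore tend to zero, and
$$\text{the finite-dimensional laws of }G_l\text{ converge to those of }G. \tag{A.7}$$
For the same reason, $G_l(\phi_l)$ converges in law to $G(0)$ for any deterministic sequence $\phi_l$.

Since $\|g_\theta(\mathsf T_{\phi+1})-g_\theta(\mathsf T_\phi)\|_F=O(1)$, we have $K(1)=K(0)$. Thus $G$ has period $1$, which completes (iii).

By (A.3), the mean-square increments of both $G_l$ and $G$ are at most $C\omega(|\phi-\psi|)$. Under (1), $G$ is therefore continuous by (I2). The variable $\bar G=\int_0^1G$ has variance $\int_0^1K>0$. By stationarity and periodicity it is uncorrelated with the process $G-\bar G$, and hence independent of it. So $\Gamma_\Delta$ has an independent nondegenerate Gaussian summand, which proves (iv). ∎

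## Appendix B: Proof of Thm. 1

Let $\mathcal N_k=h_k\mathbb Z\cap[0,\Delta]$. These grids are nested, and $\ln|\mathcal N_k|\le C2^k$.

Let $n=n(l)$ be the least nonnegative integer with $2^n\ge\sqrt l\,\Omega_n$. Since $0<\Omega_k\downarrow0$, we have $n\to\infty$. Also $2^n<2\sqrt l\,\Omega_{n-1}$ for large $l$, and $l\omega(h_n)\le l2^{-n}\Omega_n^2\le\sqrt l\,\Omega_n$. Hence
$$\ln|\mathcal N_n|+2^n+l\omega(h_n)+\sqrt l\,\Omega_n=o(\sqrt l). \tag{B.1}$$

Put $J_\phi(\mathbf x)=lR_l^\phi+\frac12\mathbf x^Ta_{\theta_\phi}(\mathsf C_\phi)\mathbf x$. Up to an additive constant this is the tilted information of [5], [7], and
$$J_\phi(\mathbf X_\phi)=S_\phi(\theta_\phi)+\sqrt l\,G_l(\phi)=lR_l^\phi+\frac{lD}{2\theta_\phi}+\sqrt l\,G_l(\phi). \tag{B.2}$$

We need three auxiliary lemmas.

**Lemma B.1.** The variable $\min_{\mathcal N_n}G_l$ converges in law to $-\Gamma_\Delta$, and its mean converges to $-\kappa_\Delta$.

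*Proof.* Link each point of $\mathcal N_{j+1}$ to the largest point of $\mathcal N_j$ not exceeding it. By (A.3), the increment of $2\sqrt l\,G_l$ along a link is a centered quadratic form with operator norm at most $1$ and squared Frobenius norm at most $Cl\omega(h_j)$. By (I3) and Jensen's inequality, the largest absolute increment over these links has mean at most
$$\inf_{0<t\le1/4}\Big\{\frac{C2^j}{t}+Ctl\omega(h_j)\Big\}\le C\Big(\sqrt{l\,2^j\omega(h_j)}+2^j\Big).$$
Summing over $k\le j<n$ gives
$$0\le\mathbb E\Big\{\min_{\mathcal N_k}G_l-\min_{\mathcal N_n}G_l\Big\}\le C\big(\Omega_k+2^n/\sqrt l\big).$$
For fixed $k$, the variable $\min_{\mathcal N_k}G_l$ is bounded in $L^2$, and by (A.7) it converges in law to $\min_{\mathcal N_k}G$. As $k\to\infty$, the latter decreases to $\min_{[0,\Delta]}G$, which has the law of $-\Gamma_\Delta$. Let $l\to\infty$ and then $k\to\infty$. ∎

The next lemma is the main step. For a single phase it reduces to Csiszár's inequality [22], on which the converse of [5] rests. Here the supremum over a whole interval of phases is inside the expectation. The triangle inequality would cost $l\sqrt{\omega(h_n)}$ in the exponent, which can be much larger than $\sqrt l$. We show that this first-order effect cancels against the change in the RDF.

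**Lemma B.2.** Fix $A>0$. Uniformly in $\psi$ and in $\mathbf y$ with $\|\mathbf y\|^2\le Al$,
$$\mathbb E\sup_{\psi\le\phi\le\psi+h_n}\exp\Big\{lR_l+\sqrt l\,G_l(\psi)-\frac{\|\mathbf X_\phi-\mathbf y\|^2-lD}{2\theta_\psi}\Big\}\le e^{o(\sqrt l)}. \tag{B.3}$$

*Proof.* By path continuity and monotone convergence, it suffices to prove a bound that is uniform over finite sets of phases containing $\psi$. Constants may now depend on $A$.

Write $\vartheta=\theta_\psi$, $\mathsf V=\mathsf V_\psi$, $\mathsf T=\mathsf T_\psi$, $\mathsf C=\mathsf C_\psi$ and $\mathsf E_\phi=\mathsf V_\phi-\mathsf V$. We have
$$\|\mathbf X_\phi-\mathbf y\|^2\ge\|\mathbf X_\psi-\mathbf y\|^2-2\langle\mathbf y-\mathbf X_\psi,\mathsf E_\phi\mathbf W\rangle.$$
Together with $R_l\le R_l^\phi$, (A.4) and (B.2), this bounds the exponent in (B.3) by
$$\Big[J_\psi(\mathbf X_\psi)-\frac{\|\mathbf X_\psi-\mathbf y\|^2}{2\vartheta}\Big]+\Theta_\phi+Cl\omega(h_n), \tag{B.4}$$
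where
$$\Theta_\phi=S_\phi(\vartheta)-S_\psi(\vartheta)+\vartheta^{-1}\langle\mathbf y-\mathbf X_\psi,\mathsf E_\phi\mathbf W\rangle.$$

*Step 1: change of measure.* Put
$$\Sigma=\vartheta a_\vartheta(\mathsf T),\qquad\mathbf m=\mathsf V^Ta_\vartheta(\mathsf C)\mathbf y,\qquad\mathbf e=\mathbf y-\mathsf V\mathbf m=(\mathsf I-g_\vartheta(\mathsf C))\mathbf y.$$
Then $\Sigma\preceq\mathsf I$, $\mathsf V\Sigma\mathsf V^T\preceq\vartheta\mathsf I$, $\|\mathbf m\|^2\le Al/\vartheta$ and $\|\mathbf e\|^2\le Al$. Moreover,
$$\mathsf I-g_\vartheta(\mathsf T)+\mathsf T/\vartheta=\Sigma^{-1},\qquad\Sigma\mathsf V^T\mathbf y/\vartheta=\mathbf m,\qquad lR_l^\psi=-\tfrac12\ln\det\Sigma.$$

Multiply the density of $\mathbf W$ by the exponential of the bracket in (B.4), and complete the square using these identities. The result is the Gaussian density with mean $\mathbf m$ and covariance $\Sigma$, times the constant
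$$\exp\Big\{-\frac{\mathbf y^T(\mathsf I-g_\vartheta(\mathsf C))\mathbf y}{2\vartheta}\Big\}\le\exp\Big\{-\frac{\|\mathbf e\|^2}{2\vartheta}\Big\}. \tag{B.5}$$
The inequality holds because $0\le g_\vartheta\le1$.

In the rest of the proof, expectations refer to the new law. Thus $\mathbf W=\mathbf m+\mathbf U$, where $\mathbf U$ is centered Gaussian with covariance $\Sigma$, and $\mathbf y-\mathbf X_\psi=\mathbf e-\mathsf V\mathbf U$.

*Step 2: cancellation.* Let $q_\phi(\mathbf u)=\langle\mathsf V\mathbf u,\mathsf E_\phi\mathbf u\rangle$, and define the centered processes
$$L_\phi=\langle\mathbf e,\mathsf E_\phi\mathbf U\rangle-\langle\mathsf V\mathbf U,\mathsf E_\phi\mathbf m\rangle,\qquad H_\phi=\mathbb E\,q_\phi(\mathbf U)-q_\phi(\mathbf U).$$
Then
$$\begin{aligned}
\vartheta\Theta_\phi&\overset{(a)}\le\tfrac12\operatorname{tr}\{\Sigma(\mathsf T_\phi-\mathsf T)\}+\langle\mathbf e-\mathsf V\mathbf U,\mathsf E_\phi(\mathbf m+\mathbf U)\rangle\\
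&\overset{(b)}\le\tfrac12\|\mathsf E_\phi\|_F^2+\langle\mathbf e,\mathsf E_\phi\mathbf m\rangle+L_\phi+H_\phi\\
&\overset{(c)}\le\tfrac12\|\mathbf e\|^2+Cl\omega(h_n)+L_\phi+H_\phi .
\end{aligned}$$
Here (a) is Klein's inequality for $f_\vartheta$. Step (b) uses $\mathsf T_\phi-\mathsf T=\mathsf V^T\mathsf E_\phi+\mathsf E_\phi^T\mathsf V+\mathsf E_\phi^T\mathsf E_\phi$ and $\operatorname{tr}\{\Sigma\mathsf V^T\mathsf E_\phi\}=\mathbb E\,q_\phi(\mathbf U)$. Step (c) uses (A.2) and $2\langle\mathbf e,\mathsf E_\phi\mathbf m\rangle\le\|\mathbf e\|^2+\|\mathsf E_\phi\mathbf m\|^2$.

The term in $\|\mathbf e\|^2$ is absorbed by (B.5). By the Cauchy–Schwarz inequality, with $t=2/\vartheta$, the left side of (B.3) is therefore at most
$$e^{Cl\omega(h_n)}\big(\mathbb E\,e^{t\max L}\big)^{1/2}\big(\mathbb E\,e^{t\max H}\big)^{1/2}.$$

*Step 3: the two maxima.* By (A.2), the process $L$ satisfies (I2) with $\rho=C\sqrt l$. Hence
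$$\ln\mathbb E\,e^{t\max L}\le C\big(\sqrt l\,\Omega_n+l\omega(h_n)\big).$$

For $H$ we use Gaussian decoupling, as is customary for suprema of quadratic forms [23]. Let $\tilde{\mathbf U}$ be an independent copy of $\mathbf U$. Then $\mathbf U'=(\tilde{\mathbf U}+\mathbf U)/\sqrt2$ and $\mathbf U''=(\tilde{\mathbf U}-\mathbf U)/\sqrt2$ are also independent copies of $\mathbf U$, and
$$q_\phi(\tilde{\mathbf U})-q_\phi(\mathbf U)=\langle\mathsf V\mathbf U',\mathsf E_\phi\mathbf U''\rangle+\langle\mathsf V\mathbf U'',\mathsf E_\phi\mathbf U'\rangle.$$
The inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E\,e^{t\max H}\le\mathbb E\exp\Big\{2t\max_\phi\langle\mathsf V\mathbf U',\mathsf E_\phi\mathbf U''\rangle\Big\}.$$

Given $\mathbf U'$, apply (I2) with $\rho=C\|\mathsf V\mathbf U'\|$, and use $2x\le\sqrt l+x^2/\sqrt l$ for $x=\|\mathsf V\mathbf U'\|$. The right side is then at most
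$$e^{C\sqrt l\,\Omega_n}\,\mathbb E\,e^{s\|\mathsf V\mathbf U'\|^2},\qquad s=C\big(\Omega_n/\sqrt l+\omega(h_n)\big)\to0.$$
The vector $\mathsf V\mathbf U'\in\mathbb R^l$ has covariance at most $\vartheta\mathsf I$. So the last expectation is at most $(1-2s\vartheta)^{-l/2}\le e^{Csl}$ for large $l$.

Altogether, the logarithm of the left side of (B.3) is at most $C(\sqrt l\,\Omega_n+l\omega(h_n))$, which is $o(\sqrt l)$ by (B.1). ∎

The third lemma is the random coding argument of [5], [8]. We need it in a form that tracks the realized distortion.

**Lemma B.3.** Let $\phi_l$ be deterministic phases, let $r\in\mathbb R$, and let $\ln M_l\ge lR_l^{\phi_l}+r\sqrt l-o(\sqrt l)$. There are codebooks $\mathcal B_l$ of size at most $M_l$ with
$$\frac{\min_{\mathbf y\in\mathcal B_l}\|\mathbf X_{\phi_l}-\mathbf y\|^2-lD}{2\theta\sqrt l}\le G_l(\phi_l)-r+o_P(1).$$

*Proof.* Write $\phi=\phi_l$ and $\vartheta=\theta_\phi$, and work in an eigenbasis of $\mathsf C_\phi$, with eigenvalues $\xi_i$. Draw the codewords independently as copies of a centered Gaussian vector $\mathbf Y$ with independent entries of variances $(\xi_i-\vartheta)^+$. A Gaussian integral gives
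$$\mathbb E\,e^{-\|\mathbf x-\mathbf Y\|^2/(2\vartheta)}=e^{-J_\phi(\mathbf x)}.$$

Let $\Pr_{\mathbf x}$ be the law of $\mathbf Y$ tilted by this integrand. Under it, the differences $x_i-Y_i$ are independent Gaussians with means $b_i=\vartheta a_\vartheta(\xi_i)x_i$ and variances $v_i=\vartheta(1-\vartheta a_\vartheta(\xi_i))$.

When $\mathbf x=\mathbf X_\phi$, the $b_i$ are independent centered Gaussians with $\mathbb E\,b_i^2+v_i=\min\{\xi_i,\vartheta\}$. Under $\Pr_{\mathbf x}$, the sum $\|\mathbf x-\mathbf Y\|^2$ therefore has the following properties.

- Its mean is $\sum(b_i^2+v_i)=lD+O_P(\sqrt l)$.
- Its variance $\sum(2v_i^2+4b_i^2v_i)$ is $O_P(l)$, and is at least $l/C$ by (A.1).
- The third absolute central moments of its terms add up to $O_P(l)$.

Fix $\eta>0$, and put $u=lD+2\vartheta\sqrt l\,(G_l(\phi)-r+2\eta)$. This is a function of $\mathbf x$, and $u=lD+O_P(\sqrt l)$. By the Berry–Esseen theorem,
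$$\pi(\mathbf x)=\Pr\nolimits_{\mathbf x}\big\{u-2\vartheta\eta\sqrt l\le\|\mathbf x-\mathbf Y\|^2\le u\big\}$$
satisfies $1/\pi(\mathbf X_\phi)=O_P(1)$. Undoing the tilt and using (B.2),
$$\Pr\{\|\mathbf x-\mathbf Y\|^2\le u\}\ge e^{-J_\phi(\mathbf x)+u/(2\vartheta)-\eta\sqrt l}\,\pi(\mathbf x)=e^{-lR_l^\phi-r\sqrt l+\eta\sqrt l}\,\pi(\mathbf x).$$

Thus $M_l$ times this probability tends to infinity in probability. With probability tending to one, some codeword has squared error at most $u$. Let $\eta\to0$ slowly, fix a codebook at least as good as the average, and recall that $\vartheta\to\theta$. ∎

We now prove the theorem. For a sequence of codebooks, put $\Xi_l=(\Psi-lD)/(2\theta\sqrt l)$.

**Converse in distribution.** Let $N_l=\max_{0\le\phi\le\Delta}\|\mathbf X_\phi\|$. By periodicity and (I2),
$$\mathbb E\,N_l^2\le l\,\mathbb E\max_{0\le t\le T_c+\Delta}X(t)^2\le Cl.$$
On any finite set of phases, the maximum of $\|\mathbf X_\phi\|$ is a $\sqrt\Lambda$-Lipschitz function of $\mathbf W$. By (I1), there is therefore a constant $A$ with
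$$\Pr\{N_l^2>Al\}\to0,\qquad\mathbb E\{N_l^2\,;\,N_l^2>Al\}\to0. \tag{B.6}$$

Suppose that $\ln|\mathcal B_l|\le lR_l+r\sqrt l$. Project every codeword onto the ball of radius $\sqrt{Al}$. This does not increase $\Psi$ on the event $N_l^2\le Al$.

Sum (B.3) over the projected codewords and over $\psi\in\mathcal N_n$. By Markov's inequality and (B.1), with probability tending to one all the exponents in (B.3) are at most $\ln|\mathcal B_l|+o(\sqrt l)$.

Suppose that both events occur and that $\Xi_l\le t$. Take a minimizing phase and codeword, and the point $\psi\in\mathcal N_n$ whose interval contains that phase. Then
$$G_l(\psi)\le r+t\theta/\theta_\psi+o(1)=r+t+o(1).$$
By Lemma B.1,
$$\limsup_{l\to\infty}\Pr\{\Xi_l\le t\}\le\Pr\{-\Gamma_\Delta\le r+t\}\quad\text{for every }t. \tag{B.7}$$

**Achievability in distribution.** Fix $k$ and $r$, and let $\phi_l^*$ minimize $R_l^\phi$. Since $T_c$ is irrational, the largest gap of the set
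$$\{\phi_l^*+j+mT_c:\ j,m\in\mathbb Z,\ 0\le j\le l^{1/4}\}$$
tends to zero. For each $\psi\in\mathcal N_k$, choose a point $\psi_l\in[0,\Delta]$ of this set so that $\psi_l\to\psi$. By (A.5) and periodicity, $lR_l^{\psi_l}\le lR_l+Cl^{1/4}$. By (A.3), $G_l(\psi_l)-G_l(\psi)\to0$ in $L^2$.

Give each phase $\psi_l$ its own codebook from Lemma B.3, with $M_l=\lfloor e^{lR_l+r\sqrt l}/|\mathcal N_k|\rfloor$. The encoder sends the pair of a phase and a word from that phase's codebook with the smallest squared error. There are at most $e^{lR_l+r\sqrt l}$ messages, and each identifies the phase.

Let $\Psi'$ be the resulting error and $\Xi_l'$ its normalization. Then $\Psi'\ge\Psi$ for the union of the codebooks, and by (A.7),
$$\liminf_{l\to\infty}\Pr\{\Xi_l'\le t\}\ge\Pr\Big\{\min_{\mathcal N_k}G<r+t\Big\}\quad\text{for every }t. \tag{B.8}$$

**Excess distortion.** Take $t=0$ and use Lemma 1(iv). If $r<-z_\Delta(\delta)$, the right side of (B.7) is less than $1-\delta$. If $r>-z_\Delta(\delta)$, the right side of (B.8) exceeds $1-\delta$ for large $k$. This proves (7).

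**Average distortion.** On finite sets of phases, $\sqrt\Psi$ is a $\sqrt\Lambda$-Lipschitz function of $\mathbf W$. By (I1) and dominated convergence,
$$\operatorname{Var}\Psi\le4\Lambda\,\mathbb E\Psi, \tag{B.9}$$
and the same holds for $\Psi'$.

Suppose that $\ln|\mathcal B_l|\le lR_l+r\sqrt l$ and $\mathbb E\Psi\le lD$ for infinitely many $l$. Along these $l$ we have $\mathbb E\Xi_l\le0$, and $\operatorname{Var}\Xi_l\le C$ by (B.9). By (B.7), $\Xi_l$ is bounded below in probability. Hence it is bounded in $L^2$.

Any subsequential limit in law of $\Xi_l$ then has mean at most $0$. By (B.7), it stochastically dominates $-\Gamma_\Delta-r$. Therefore $r\ge-\kappa_\Delta$.

Conversely, let $r>-\kappa_\Delta$, and choose $k$ with $\mathbb E\min_{\mathcal N_k}G<r$. By (B.7) and (B.8), the sequence $\Xi_l'$ is tight. Chebyshev's inequality and (B.9) then give $\mathbb E\Psi'=O(l)$. So $\operatorname{Var}\Xi_l'\le C$, and $\Xi_l'$ is bounded in $L^2$. By (B.8),
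$$\limsup_{l\to\infty}\mathbb E\,\Xi_l'\le\mathbb E\min_{\mathcal N_k}G-r<0.$$
This proves (6).

For a phase $\phi_l$ fixed in advance, apply the same argument to that phase alone. Use (B.3) with $\psi=\phi_l$ for the converse, and Lemma B.3 at $\phi_l^*$ for achievability. The limit variable is then $G(0)$, whose mean is zero. This proves the last assertion. ∎

## Appendix C: Proofs of Thm. 2 and Corollary 1

**Proof of Thm. 2(i).** Suppose that $\kappa_\Delta=0$. For $\phi\in[0,\Delta]$, the nonnegative variable $\Gamma_\Delta-G(\phi)$ then has mean zero. So $G$ is constant on $[0,\Delta]$, and by stationarity it is constant everywhere. For every $h$ it follows that
$$\|g_\theta(\mathsf T_h)-g_\theta(\mathsf T_0)\|_F^2=o(l).$$
We show that the samples then determine the waveform, and that this is impossible.

Let $\Pi$ be the projection onto the kernel of $\mathsf T_0$. Then $\|\Pi g_\theta(\mathsf T_h)\|_F^2=o(l)$. By (3), the nonzero eigenvalues of $\mathsf T_h$ lie in $[\gamma_c,\Lambda]$, so $\mathsf T_h\preceq Cg_\theta(\mathsf T_h)^2$. Hence $\operatorname{tr}\{\Pi\mathsf T_h\}=o(l)$. This trace is the total minimum mean squared error in estimating $\mathbf X_h$ from $\mathbf X_0$.

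Let $e(t)$ be the minimum mean squared error in estimating $X(t+h)$ from $\{X(t+i)\}_{i\in\mathbb Z}$. By the preceding paragraph, $\sum_{i=0}^{l-1}e(i)=o(l)$.

The bi-infinite covariance matrix of $\{X(t+i)\}_{i\in\mathbb Z}$ is banded, norm-continuous in $t$, and at least $\gamma_c\mathsf I$. The linear estimation formula therefore shows that $e$ is continuous. It is also nonnegative and $T_c$-periodic, so equidistribution forces $e\equiv0$. As $h$ was arbitrary, every $X(t)$ lies in the closed span of $\{X(i)\}_{i\in\mathbb Z}$.

Let $d_m$ be the dimension of the span of $\{X(t):0\le t<mT_c\}$. An element of this span that is uncorrelated with the samples $X(i)$, $-\lambda_c\le i\le mT_c+\lambda_c$, is uncorrelated with all the samples, and so it is zero. By (3), the samples are linearly independent. Therefore
$$mT_c\le d_m\le mT_c+2\lambda_c+1.$$

The difference $d_{m+1}-d_m$ is the dimension of the span of one period modulo the span of the $m$ preceding periods. By cyclostationarity, these differences form a nonincreasing sequence of nonnegative integers. They are therefore eventually constant, and $T_c=\lim d_m/m$ is an integer. This is a contradiction. ∎

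**Proof of Thm. 2(ii).** For $D\le\gamma_c$, all water levels equal $D$ and $a_\theta(\mathsf C_\phi)=\mathsf C_\phi^{-1}$. So (5) does not depend on $D$.

The next two estimates do not use (3). Write $S^l_\phi$ for $S_\phi(\vartheta)$ at blocklength $l$. Splitting a block in two removes a bounded number of bounded entries from its covariance matrix. By (I4), uniformly in $\vartheta\ge D$,
$$|S_\phi^{l+m}-S_\phi^l-S_{\phi+l}^m|\le C. \tag{C.1}$$
The averages $\bar S^l$ over $\phi\in[0,T_c)$ thus satisfy $|\bar S^{2l}-2\bar S^l|\le C$. Iterating this and using Lemma 1(i) gives
$$\Big|\bar S^l-l\int f_\vartheta\,d\mu\Big|\le C. \tag{C.2}$$

Take $\vartheta=D$. A minimum is at most an average, so $R_l\le R_\epsilon+C/l$. The claim now follows from (6). ∎

**Proof of Thm. 2(iii).** Product codes give $R_k^\Delta(l,D)\le R^\Delta(l,D)$.

For the converse, take a code with $M$ words and expected total error at most $klD$. Project each of the $k$ blocks of each word onto the ball of radius $\sqrt{Al}$. When $N_l^2>Al$, the new error in a block is at most $4N_l^2$. By (B.6), the expected total error is now at most $k(lD+o(1))$.

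Let $d(\mathbf y)=\min_{0\le\phi\le\Delta}\|\mathbf X_\phi-\mathbf y\|^2$. Since all water levels equal $D$, summing (B.3) over $\mathcal N_n$ gives, for $\|\mathbf y\|^2\le Al$,
$$\mathbb E\exp\Big\{lR_l+\sqrt l\min_{\mathcal N_n}G_l-\frac{d(\mathbf y)-lD}{2D}\Big\}\le e^{o(\sqrt l)}.$$

The $k$ waveform segments are independent and identically distributed. Multiply these bounds over the segments, sum over the $M$ words, and keep only the term of the best word. Jensen's inequality then yields
$$k\Big(lR_l+\sqrt l\;\mathbb E\min_{\mathcal N_n}G_l-o(1)\Big)\le\ln M+k\cdot o(\sqrt l),$$
where the $o(\cdot)$ terms do not depend on $k$. Lemma B.1 completes the proof. ∎

**Proof of Corollary 1.** By (I4) and the Lipschitz assumption, $|S^m_\phi-S^m_\psi|\le Cm|\phi-\psi|$ for $\vartheta\ge D$.

Let $q$ be the denominator of a continued fraction convergent of $1/T_c$. Then $q$ is within $T_c/q$ of $T_c\mathbb Z$, and the points $0,\dots,q-1$ are $(2T_c/q)$-dense modulo $T_c$. For $0<j<q$, splitting $S_\phi^{q+j}$ in two ways by (C.1) gives
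$$S^q_{\phi+j}-S^q_\phi=S^j_{\phi+q}-S^j_\phi+O(1)=O(1).$$
By the density of these points, the oscillation of $S^q_\phi$ over all $\phi$ is $O(1)$. Then (C.2) gives $S^q_\phi=q\int f_\vartheta\,d\mu+O(1)$.

For almost every $\epsilon$, the $i$-th partial quotient of $1/T_c$ is at most $i^2$ for large $i$ [24]. The denominators grow at least exponentially, so the greedy algorithm writes $l$ as a sum of $O(\ln^3l)$ of them. By (C.1),
$$S_\phi^l=l\int f_\vartheta\,d\mu+O(\ln^3l),$$
uniformly in $\phi$ and $\vartheta\ge D$. Maximizing as in (4) gives $lR_l^\phi=lR_\epsilon+O(\ln^3l)$. ∎

## Appendix D: Proof of Thm. 3

**The construction.** Let $B_2,B_3,\dots$ be independent two-sided Brownian motions. Put
$$Z_n(t)=\frac{B_n(t+h_n)-B_n(t)}{\sqrt{h_n}},\qquad Z=\sum_{n\ge2}\alpha_nZ_n,$$
where
$$b_n=\sqrt{\omega(h_{n+1})-\omega(h_{n+2})},\qquad\alpha_n=\min\{2^{-n/2},\,b_n/\sqrt8\}.$$
The process $Z$ is stationary, and its correlation length is at most $h_2=1/16$.

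Since $\sqrt{\omega(h_{n+1})}\le\sum_{k\ge n}b_k$, the failure of (1) implies $\sum2^{k/2}b_k=\infty$. Hence
$$\sum_n2^{n/2}\alpha_n=\infty. \tag{D.1}$$

For $h>0$,
$$\mathbb E\{(Z(t+h)-Z(t))^2\}=2\sum_n\alpha_n^2\min\{1,h/h_n\}.$$
The terms with $h_{n+1}\le h$ add up to at most $\omega(h)/4$, by telescoping. If $h_{n+1}>h$, concavity gives $h\,\omega(h_{n+1})\le h_{n+1}\omega(h)$, so the $n$-th term is at most $h_n\omega(h)/4$. Thus $Z$ has modulus $\omega/2$.

Let $Y$ be an independent source of the form (8), with $b\ne0$ and $s$ nonconstant, and put $X=Z+\eta Y$. By concavity, $\min\{h,1\}\le\omega(h)/\omega(1)$. So $X$ has modulus $\omega$ when $\eta>0$ is small.

At lags beyond $T_c/(p+1)>1/2$, only $\eta Y$ contributes to the AF, while $\operatorname{Var}Z(t)>0$. Hence (2) also holds for small $\eta$. The remaining assumptions of Sec. 2.2 hold with $\lambda_c=2$, and adjacent samples are correlated.

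**Lemma D.1.** For all $l\ge1$, $\mathbf z\in\mathbb R^l$ and $\Delta\in(0,1]$, almost surely $\inf_{\phi\in[0,\Delta]\cap\mathbb Q}\|\mathbf Z_\phi-\mathbf z\|=0$.

*Proof.* Let $\mathbf Z_{n,\phi}$ be the block of $Z_n$ at phase $\phi$. Choose $n_0\ge2$ with $\sum_{n>n_0}h_n^{3/4}\le\Delta$, and set $\phi_{n_0}=0$. We construct rational phases $\phi_n$ that depend only on $B_2,\dots,B_n$, and we write
$$\mathbf s_n=\sum_{m\le n}\alpha_m\mathbf Z_{m,\phi_n}-\mathbf z,\qquad\rho_n=2^{n/2-1}\alpha_n.$$

At stage $n>n_0$, take a vector $\mathbf v$ along $-\mathbf s_{n-1}$ with
$$\|\mathbf v\|\le2^{n/2-1},\qquad\|\mathbf s_{n-1}+\alpha_n\mathbf v\|=(\|\mathbf s_{n-1}\|-\rho_n)^+.$$
Consider the candidate phases $\phi_{n-1}+jh_n$, for integers $0\le j<h_n^{-1/4}$. The blocks of $Z_n$ at these phases consist of increments of $B_n$ over disjoint intervals. Given the earlier Brownian motions, they are independent standard Gaussian vectors.

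For fixed $l$, each block lies within distance $1$ of $\mathbf v$ with probability at least $\exp\{-(\frac18+o(1))2^n\}$. There are $\exp\{\frac{\ln2}4\,2^n\}$ candidates, and $\frac{\ln2}4>\frac18$. By the Borel–Cantelli lemma, almost surely some candidate succeeds at every large stage. Let $\phi_n$ be the first successful candidate, or $\phi_{n-1}$ if there is none.

This move barely affects the earlier layers. Let $H_m$ be the Hölder constant of order $2/5$ of $B_m$ on $[0,l+1]$. The $H_m$ have a common finite mean, so $H=\sum\alpha_mH_m$ is finite almost surely. For $m<n$ we have $h_m\ge h_n^{1/2}$, and $|\phi_n-\phi_{n-1}|\le h_n^{3/4}$. Hence
$$\Big\|\sum_{m<n}\alpha_m\big(\mathbf Z_{m,\phi_n}-\mathbf Z_{m,\phi_{n-1}}\big)\Big\|\le2\sqrt l\,H\,h_n^{3/10-1/4}.$$

It follows that, for all large $n$,
$$\|\mathbf s_n\|\le(\|\mathbf s_{n-1}\|-\rho_n)^++\varepsilon_n,\qquad\varepsilon_n=\alpha_n+2\sqrt l\,Hh_n^{1/20}.$$
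Here $\sum\varepsilon_n<\infty$, whereas $\sum\rho_n=\infty$ by (D.1). If $\|\mathbf s_{n-1}\|>\rho_n$ held for all large $n$, then $\|\mathbf s_n\|$ would eventually be negative. So $\|\mathbf s_n\|\le\varepsilon_n$ infinitely often.

Finally, $\phi_n$ is independent of the layers $m>n$, so
$$\mathbb E\Big\|\sum_{m>n}\alpha_m\mathbf Z_{m,\phi_n}\Big\|^2\le l\,2^{-n}.$$
These tails therefore tend to zero almost surely, and $\liminf_n\|\mathbf Z_{\phi_n}-\mathbf z\|=0$. ∎

Condition on $Y$, and apply Lemma D.1 with $\mathbf z=-\eta\mathbf Y_0$ on the intervals $[0,1/j]$, $j\ge1$. Since $Y$ has continuous paths, we obtain $\inf_{\phi\in[0,\Delta]\cap\mathbb Q}\|\mathbf X_\phi\|=0$ almost surely, for every $\Delta>0$.

Given $D>0$, the encoder takes the first rational phase in $[0,\Delta]$, in a fixed enumeration, with $\|\mathbf X_\phi\|^2\le lD$. The decoder outputs $\mathbf 0$. On the other hand, $R_\epsilon(D)>0$ for $D<P$, because $\mu$ has mass above $\theta$. ∎
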